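# Teaching a Threshold Function under Many Access Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher may have to respect many constraints on the examples it shows. Kundu and Roth showed how to teach a monotone linear threshold function when the accessible examples are those satisfying $m$ other such functions. The running time of their teacher is a product of $m+1$ factors, even when the teaching set is small. The known output-sensitive methods for the underlying enumeration problem are either quasi-polynomial, or polynomial with a degree that grows with $m$. We show that the problem is fixed-parameter tractable in $m$. Let $P$ be the set of minimal accessible positive examples on $n$ variables, and let $N=(n+1)(|P|+1)$. We compute a teaching set of **minimum** size in time $2^mN^{O(1)}$, times a polynomial in the input length. The same algorithm also meets the bound $N^{O(\log(2+m/\log N))}$, so its exponent is constant for $m=O(\log N)$ and at most logarithmic in $m$ in general. Under the Exponential Time Hypothesis, no algorithm has exponent $o(\sqrt{\log m/\log\log m})$.

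## 1 Introduction

In the Domain Exact Teaching model of Kundu and Roth [1], only some examples are accessible, and the learner must be correct on all of them. Their main theorem treats a target $h$ and access functions $f_1,\dots,f_m$ that are all monotone linear threshold functions. It constructs a teaching set of size at most

$$|\min T(h)|\cdot|\min T(f_1)|\cdots|\min T(f_m)|+|\max F(h)|,$$

where $\min T$ and $\max F$ denote the minimal true and the maximal false instances. This size is needed in the worst case. However, the construction goes through the whole product on every input, and it does not check whether each example is needed. This leaves two questions:

- Can the teacher run in time polynomial in the size of that teaching set, with an exponent independent of $m$?
- Can it use the fewest possible examples within the same time?

We answer both in the affirmative, at the price of a factor $2^m$. Let $N$ be as in the abstract and let $\ell$ be the length of the input. Our main result, Theorem 3.3, is a deterministic algorithm that finds the minimum teaching set in time

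$$O\big(2^{\varepsilon m}\,N^{c\log(2/\varepsilon)}\,\ell^{c}\big)\qquad\text{for every }\varepsilon\in(0,1],$$

where $c$ is an absolute constant. The weights may be arbitrarily large.

The difficulty lies in the first question, which amounts to listing the minimal binary solutions of $m+1$ monotone linear inequalities. To our knowledge, this problem was not known to be fixed-parameter tractable in the number of inequalities. The best earlier bounds come from [2, 3, 4], and Section 4 compares them with ours. All proofs are given in the supplementary material after the references.

### 1.1 Preliminaries

Write $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$. Logarithms are to base 2. We identify an example in $\{0,1\}^n$ with its set $X\subseteq[n]$ of active variables, and write $X+u$ and $X-u$ for adding and removing a variable.

A monotone linear threshold function (MLTF) is true on $X$ when $\sum_{i\in X}w_i\ge\theta$, where all $w_i\ge0$. The input consists of MLTFs $h,f_1,\dots,f_m$ with $m,n\ge 1$, given by integer weights and thresholds in binary. The accessible domain is $D=\{X: f_1(X)=\dots=f_m(X)=1\}$.

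**Definition 1.** *A set $S\subseteq D$ is a teaching set if every MLTF that agrees with $h$ on $S$ agrees with $h$ on $D$. An example $x\in D$ is essential if some MLTF disagrees with $h$ at $x$ and nowhere else in $D$.*

**Definition 2.** *Put $k=m+1$ and $(g_1,\dots,g_k)=(f_1,\dots,f_m,h)$. An example is feasible if all $g_j$ are true on it. Let $P$ be the set of inclusion-minimal feasible examples, and let $Q=\max F(h)\cap D$.*

The teaching set of [1] is $P\cup Q$.

For each $j$, fix a linear order $\prec_j$ on $[n]$ that sorts the variables by nondecreasing weight in $g_j$. Replacing a variable by a heavier one keeps $g_j$ true:

$$g_j(Y)=1,\quad u\in Y,\quad e\notin Y,\quad u\prec_j e\quad\Longrightarrow\quad g_j(Y-u+e)=1.\tag{1}$$

## 2 Is teaching tractable when the number of access functions grows?

The teacher builds $P$ one example at a time. Throughout this section, $L\subseteq P$ is the set of examples found so far.

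**Definition 3.** *An example is covered if it contains a member of $L$. A gap is a feasible example that is not covered. A variable $u\notin X$ is blocked for $X$ if $y\setminus X=\{u\}$ for some $y\in L$. A variable $q\in X$ is critical for $X$ if $X-q$ is not feasible.*

A gap exists exactly when $L\ne P$. Any minimal feasible subset of a gap is a new member of $P$. We look for a gap using small modifications of the known examples.

**Definition 4.** *A piece is either the empty set or a set $y-u+e$ with $y\in L$, $u\in y$ and $e\notin y$. Let $\mathcal S$ be the set of pieces, let $M=|\mathcal S|\le n^2|L|+1$, and let $\mathcal S_j=\{S\in\mathcal S:g_j(S)=1\}$.*

**Definition 5.** *An example $X$ is rich if there is a probability distribution $\lambda$ on the pieces contained in $X$ such that $\lambda(\mathcal S_j)\ge 1/18$ for every $j\in[k]$. Otherwise $X$ is poor.*

We show how to recover the blocked variables in an initial segment of a poor example, and the critical variables of a rich example. We then show that these two kinds of information together determine some gap. Richness is used only in the analysis, and the algorithms never test it.

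### 2.1 Recovering an initial segment when the example is poor

For a multiset $J$ of indices from $[k]$ and a variable $u$, define

$$W_J(u)=\big\{e\in[n]:\ u\preceq_j e\text{ for fewer than }|J|/12\text{ of the }j\in J\big\}.$$

These are the variables that are lighter than $u$ in most of the orders in $J$. Algorithm 1 combines two such sets with two known examples.

---
**Algorithm 1** Compute the list $\mathcal A$

1. Set $\kappa=648\lceil\log(2M)\rceil$ and $\mathcal A=\{[0],[1],\dots,[n]\}$.
2. For each multiset $J$ of $\kappa$ indices from $[k]$, each $t\in[n]$, all $y,y'\in L$, and all $u\in y$ and $v\in y'$, add to $\mathcal A$ the set
$$[t]\cap\Big((y-u)\cup(y'-v)\cup\big(W_J(u)\cap W_J(v)\big)\Big).$$
---

**Theorem 2.1.** *Let $0\le t\le n$. If $X$ is poor and every variable in $[t]\setminus X$ is blocked for $X$, then $X\cap[t]\in\mathcal A$.*

Two known examples suffice because of the following fact about elections. It is a weak form of a theorem of [5], and we prove it by their method.

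**Lemma 2.2.** *Let $Z\subseteq[n]$ be nonempty and let $j$ be a random index in $[k]$, with any distribution. There are $u,v\in Z$ such that every $z\in Z$ satisfies $\Pr[u\preceq_j z]\ge1/12$ or $\Pr[v\preceq_j z]\ge1/12$.*

### 2.2 Recovering the critical variables when the example is rich

Let $s_j(S)\in\{0,1\}^n$ be the incidence string of $S$, with the variables listed from largest to smallest in $\prec_j$. Strings are compared lexicographically.

Algorithm 2 makes two weighted binary searches among the pieces for each $g_j$. The outcomes of the comparisons are read from a word $\sigma$ over the letters $\{<,\ >,\ \mathrm{stop}\}$. All $2k$ searches share one set of weights. For this reason, they need only $O(\log M)$ letters other than stop in total. Put $K=72\lceil\log M\rceil$.

---
**Algorithm 2** Decode$(\sigma)$

1. Set $\omega(S)=1$ for every $S\in\mathcal S$.
2. For $j=1,\dots,k$:
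   - Let $U=\text{Search}(j,\ S\mapsto s_j(S))$.
   - Let $r=\text{Search}(j,\ S\mapsto\text{length of the longest common prefix of }s_j(S)\text{ and }U)$.
   - Let $C_j$ be the set of variables marked 1 in the first $r$ positions of $U$.
3. Return $C_1\cup\dots\cup C_k$.

Search$(j,\mathit{key})$ repeats the following step until it returns.

- If $\omega(\mathcal S_j)<\omega(\mathcal S)/36$, double $\omega(S)$ for all $S\in\mathcal S_j$.
- Otherwise, let $p$ be the least key value such that the pieces of $\mathcal S_j$ with key at most $p$ have weight at least $\omega(\mathcal S_j)/2$. Read the next letter of $\sigma$.
  - On stop, return $p$.
  - On $<$, set $\omega(S)=0$ for all $S\in\mathcal S_j$ with $\mathit{key}(S)\ge p$.
  - On $>$, set $\omega(S)=0$ for all $S\in\mathcal S_j$ with $\mathit{key}(S)\le p$.

A step that doubles or zeroes weights is an *update*. The run is abandoned if it makes more than $K$ updates in total, or if $\omega(\mathcal S)$ becomes 0.

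---

Let $\mathcal B$ consist of $\emptyset$ and the outputs of Algorithm 2 on all words of length $2k+K$ with exactly $2k$ stops.

**Theorem 2.3.** *If $X$ is rich, then some $C\in\mathcal B$ is a subset of $X$ and contains every variable that is critical for $X$.*

### 2.3 Recovering a gap when an example is missing

**Theorem 2.4.** *If $L\ne P$, then there is a gap of the form $A\cup E\cup C$ with $A\in\mathcal A$, $C\in\mathcal B$ and $|E|\le1$.*

The proof constructs gaps $X_0\subseteq X_1\subseteq\dots\subseteq X_n$. In $X_t$, the inactive variables up to $t$ are blocked and the active variables beyond $t$ are critical. At the step where the sequence turns from poor to rich, Theorems 2.1 and 2.3 recover the two parts of the same gap.

## 3 Domain Exact Teaching a MLTF with the fewest examples when there are many access functions

Once $P$ is known, the rest of the teaching set takes polynomial time. The next two lemmas adapt known arguments from [2] and [6], respectively.

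**Lemma 3.1.** *Every $z\in Q$ other than $[n]$ equals $(y-u)\cup\{e:e\prec_k u\}$ for some $y\in P$ and $u\in y$. In particular, $|P\cup Q|\le N$.*

**Lemma 3.2.** *The essential examples form the unique minimum teaching set. An example $x$ is essential if and only if $x\in P\cup Q$ and some MLTF disagrees with $h$ at $x$ and nowhere else in $P\cup Q$.*

The complete teacher is Algorithm 3.

---
**Algorithm 3** Compute the minimum teaching set for $h$ with access functions $f_1,\dots,f_m$

1. Set $L=\emptyset$.
2. Compute $\mathcal A$ and $\mathcal B$ for the current $L$. Test all sets $A\cup E\cup C$ with $A\in\mathcal A$, $C\in\mathcal B$ and $|E|\le 1$.
3. If one of them is a gap, remove variables from it until it is minimal feasible, add the result to $L$, and return to Step 2. Otherwise set $P=L$.
4. Obtain $Q$ by testing $[n]$ and the sets in Lemma 3.1.
5. Present each $x\in P\cup Q$ that passes the test of Lemma 3.2, with the label $h(x)$.
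---

**Theorem 3.3 (Main theorem).** *Algorithm 3 produces the minimum teaching set. There is an absolute constant $c$ such that, for every $\varepsilon\in(0,1]$, its running time is*

$$O\big(2^{\varepsilon m}\,N^{c\log(2/\varepsilon)}\,\ell^{c}\big),\qquad N=(n+1)(|P|+1).$$

*In particular, the running time is both $O(2^m(N\ell)^c)$ and $N^{O(\log(2+m/\log N))}\ell^c$. It is polynomial in $N$ and $\ell$ whenever $m=O(\log N)$.*

The size of $P$ never exceeds the product in [1], and it can be far smaller. For instance, let each $g_j$ be the disjunction of $b$ shared variables and one private variable. The product is then $(b+1)^{m+1}$, whereas $|P|=b+1$.

Our time bound is measured against $|P|$, and the set presented in Step 5 may be smaller than $P$. The constant $c$ from our proof is large, so the gain is in the asymptotic dependence on $m$.

Steps 1–4 use only monotonicity, property (1) and the ability to evaluate each $g_j$. They therefore work, with the same bound, for 2-monotonic positive functions given by evaluation oracles and their variable orders.

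### 3.1 A lower bound when the number of access functions is unbounded

Theorem 3.3 gives time $(N\ell)^{O(\log(m+1))}$ with no further factor depending on $m$. A reduction from [7] shows that this exponent can be improved at most about quadratically.

**Theorem 3.4.** *Under the Exponential Time Hypothesis (ETH), no algorithm computes the minimum teaching set in time $O((N\ell)^{\varphi(m)})$ with $\varphi(m)=o(\sqrt{\log m/\log\log m})$.*

## 4 Related Work

The model and the teaching set $P\cup Q$ are due to Kundu and Roth [1]. In [6], the authors characterize the minimum teaching set of a threshold function on the whole cube by its essential points. In [8], this question is studied through chambers of a hyperplane arrangement, and Lemma 3.2 uses the same geometry on a restricted domain. For a single threshold function, the minimal true instances can be listed in output-polynomial time [9]. Our contribution concerns the intersection of many such functions.

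The closest algorithmic work is [2], which reduces the generation of minimal solutions of a monotone linear system to monotone dualization. For a fixed number of inequalities, [2, 3] give incremental polynomial algorithms, whose degree grows with that number. These papers also allow integer variables, which we do not consider. For binary variables, Theorem 3.3 makes the degree an absolute constant, even when there are $O(\log N)$ inequalities. Dualization with logarithmically many clauses, which is the case where every $g_j$ is a disjunction, was treated in [10].

In [4], the authors improve the dualization bound of Fredman and Khachiyan [11]. Combined with [2], their result computes $P$ in time

$$(mN)^{O(\sqrt{\log(mN)/\log\log(mN)})}\,\ell^{O(1)}.$$

Our exponent is asymptotically smaller whenever $\log m=o(\sqrt{\log N/\log\log N})$. We claim no improvement for larger $m$.

Several of our tools have precedents. We take the word "gap" from [4], which also combines blocked and critical variables with multiplicative updates and short descriptions of a search. The potential argument for Algorithm 2 is of the standard multiplicative weights type [12]. Theorem 2.3 is in the spirit of the fractional edge cover bound for joins [13]. Working with lexicographically extreme solutions, one variable at a time, is classical in enumeration [14]. In [5], samples from a maximal lottery give approximately dominating sets of constant size in elections. We apply this idea with the variables as candidates and the threshold functions as voters.

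## 5 Conclusion

We have shown that a minimum teaching set under $m$ threshold constraints can be computed in time $2^m(N\ell)^{O(1)}$, and also in time $(N\ell)^{O(\log(m+1))}$. The same bounds hold for listing the minimal binary solutions of a monotone linear system. It remains open whether the best exponent is closer to $\log m$ or to $\sqrt{\log m/\log\log m}$. It is also open whether $|P|$ can be replaced in the running time by the size of the minimum teaching set.

## Supplementary Material

### Proof of Lemma 2.2

The matrix with entries $\Pr[a\prec_j z]-\Pr[z\prec_j a]$, for $a,z\in Z$, is skew-symmetric. The corresponding zero-sum game therefore has value 0. By the minimax theorem there is a distribution $\pi$ on $Z$ such that, for $a\sim\pi$ independent of $j$, we have $\Pr[z\prec_j a]\le\Pr[a\prec_j z]$ for every $z\in Z$. Hence

$$\Pr_{a,j}[a\preceq_j z]\ge1/2\qquad\text{for every }z\in Z.$$

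Draw $a,u,v$ independently from $\pi$. At most one of them is strictly below the other two in $\prec_j$. By symmetry,

$$\Pr[a\prec_j u\text{ and }a\prec_j v]\le1/3.$$

Fix values of $u$ and $v$ for which this probability, now over $a$ and $j$, is at most $1/3$.

Let $z\in Z$. With probability at least $1/2-1/3=1/6$, we have both $a\preceq_j z$ and at least one of $u\preceq_j a$ and $v\preceq_j a$. By transitivity, $\Pr[u\preceq_j z]+\Pr[v\preceq_j z]\ge1/6$. ∎

### Proof of Theorem 2.1

Let $Z=[t]\setminus X$. If $Z$ is empty, then $X\cap[t]=[t]\in\mathcal A$. Assume that $Z$ is nonempty.

*Choosing $J$.* Since $X$ is poor, the minimax theorem gives a distribution $\mu$ on $[k]$ such that $\Pr_{j\sim\mu}[g_j(S)=1]<1/18$ for every piece $S\subseteq X$. Draw $\kappa$ indices independently from $\mu$. We have $1/12-1/18=1/36$. By Hoeffding's inequality, a fixed piece $S\subseteq X$ satisfies at least $\kappa/12$ of the sampled functions with probability at most

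$$\exp(-2\kappa/36^2)=\exp(-\kappa/648)\le 1/(2M).$$

A union bound gives a multiset $J$ of size $\kappa$ such that

$$\text{every piece }S\subseteq X\text{ has }g_j(S)=1\text{ for fewer than }\kappa/12\text{ of the }j\in J.\tag{2}$$

*Using the blocked variables.* For each $u\in Z$, choose $y_u\in L$ with $y_u\setminus X=\{u\}$. Let $e\in X\setminus y_u$. Then $y_u-u+e$ is a piece contained in $X$. Since $y_u$ is feasible, (1) shows that this piece satisfies $g_j$ whenever $u\preceq_j e$. By (2), $e\in W_J(u)$. As $u\notin X$, this proves

$$X\setminus(y_u-u)\subseteq W_J(u)\qquad\text{for every }u\in Z.\tag{3}$$

*Choosing two of them.* Apply Lemma 2.2 to $Z$, with $j$ uniform on the multiset $J$. It gives $u,v\in Z$ such that $W=W_J(u)\cap W_J(v)$ is disjoint from $Z$. We claim that

$$X\cap[t]=[t]\cap\big((y_u-u)\cup(y_v-v)\cup W\big).$$

The left side is contained in the right side by (3), applied to $u$ and to $v$. Conversely, $y_u-u$ and $y_v-v$ are subsets of $X$, and $W\cap[t]\subseteq[t]\setminus Z\subseteq X$. This proves the claim, and the right side is one of the sets listed by Algorithm 1. ∎

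### Proof of Theorem 2.3

Let $\lambda$ be a distribution showing that $X$ is rich. Let $\Lambda$ be its support, and put $\Lambda_j=\Lambda\cap\mathcal S_j$. Each $\Lambda_j$ is nonempty and consists of subsets of $X$.

*The word.* We define $\sigma$ during a run of Algorithm 2. When Search$(j,\mathit{key})$ has computed $p$ and asks for a letter, we answer as follows.

- Answer $<$ if all members of $\Lambda_j$ have key less than $p$.
- Answer $>$ if all members of $\Lambda_j$ have key greater than $p$.
- Answer stop otherwise.

With these answers, no member of $\Lambda$ ever receives weight 0. Also, whenever Search$(j,\mathit{key})$ returns $p$,

$$\mathit{key}(S)\le p\le\mathit{key}(S')\qquad\text{for some }S,S'\in\Lambda_j.\tag{4}$$

*The number of updates.* Consider the potential

$$\Psi=\log\omega(\mathcal S)-\sum_{S\in\Lambda}\lambda(S)\log\omega(S).$$

It starts at $\log M$. It is always nonnegative, because $\omega(S)\le\omega(\mathcal S)$ for each $S$.

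A doubling step multiplies $\omega(\mathcal S)$ by less than $1+1/36$. It increases the sum by $\lambda(\mathcal S_j)\ge1/18$. So it changes $\Psi$ by at most

$$\log\left(1+\frac1{36}\right)-\frac1{18}\le\frac{3}{2}\cdot\frac1{36}-\frac1{18}=-\frac1{72}.$$

By the choice of $p$, a zeroing step removes weight at least $\omega(\mathcal S_j)/2\ge\omega(\mathcal S)/72$. It leaves the sum unchanged. So it changes $\Psi$ by at most $\log(1-1/72)\le-1/72$.

There are therefore at most $72\log M\le K$ updates, and the run is not abandoned. It reads exactly $2k$ stops and at most $K$ other letters. Padding with unread letters $<$ gives a word of length $2k+K$. Hence the output $C$ of this run belongs to $\mathcal B$.

*The output.* Fix $j$ and let $R_j=\{q\in X:g_j(X-q)=0\}$. The variables critical for $X$ are exactly those in $R_1\cup\dots\cup R_k$. It suffices to prove $R_j\subseteq C_j\subseteq X$.

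Suppose $q\in R_j$, $e\in X$ and $q\prec_j e$. If $g_j(X-e)=1$, then (1) applied to $Y=X-e$ gives $g_j(X-q)=1$, a contradiction. So $e\in R_j$. It follows that, for some $b\ge0$, the set $R_j$ consists of the members of $X$ among the $b$ largest variables of $\prec_j$.

Every $S\in\Lambda_j$ is a subset of $X$ satisfying $g_j$, so by monotonicity it contains $R_j$. Thus $s_j(S)$ and $s_j(X)$ agree in their first $b$ positions.

The strings with a given prefix form an interval in the lexicographic order. By (4), the string $U$ returned by the first search also agrees with $s_j(X)$ in its first $b$ positions.

In the second search, every member of $\Lambda_j$ therefore has key at least $b$. The left inequality of (4) gives $r\ge b$, so $R_j\subseteq C_j$. The right inequality gives $S'\in\Lambda_j$ such that $s_j(S')$ and $U$ agree in their first $r$ positions. Hence $C_j\subseteq S'\subseteq X$. ∎

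### Proof of Theorem 2.4

Let $X_0$ be the gap that minimizes $\mathrm{val}(X)=\sum_{i\in X}2^i$. For $t=1,\dots,n$, define

$$X_t=\begin{cases}X_{t-1}\cup\{t\}&\text{if this set is not covered,}\\ X_{t-1}&\text{otherwise.}\end{cases}$$

Each $X_t$ contains $X_0$ and is not covered, so it is a gap. The following two properties hold for $0\le t\le n$.

**(a) Every $u\in[t]\setminus X_t$ is blocked for $X_t$.** The variable $u$ was refused at step $u$, so $X_{u-1}+u$ contains some $y\in L$. Since $X_{u-1}$ is not covered, $u\in y$. Also $y-u\subseteq X_{u-1}\subseteq X_t$.

**(b) Every $q\in X_t\setminus[t]$ is critical for $X_t$.** Such a $q$ belongs to $X_0$, and $X_t-q\subseteq(X_0-q)\cup[t]$. As $q\ge t+1$,

$$\mathrm{val}(X_t-q)\le\mathrm{val}(X_0)-2^q+(2^{t+1}-2)<\mathrm{val}(X_0).$$

So $X_t-q$ is not a gap. It is not covered, and therefore it is not feasible.

There are now three cases.

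If no $X_t$ is rich, then (a) and Theorem 2.1 give $X_n\in\mathcal A$. Take $A=X_n$ and $E=C=\emptyset$.

If $X_0$ is rich, then (b) and Theorem 2.3 give $X_0\in\mathcal B$. Take $C=X_0$ and $A=E=\emptyset$.

Otherwise there is $t\ge1$ such that $X_{t-1}$ is poor and $X_t$ is rich. By (a) and Theorem 2.1, the set

$$A=X_{t-1}\cap[t-1]=X_t\cap[t-1]$$

belongs to $\mathcal A$. By (b) and Theorem 2.3, some $C\in\mathcal B$ satisfies $X_t\setminus[t]\subseteq C\subseteq X_t$. With $E=X_t\cap\{t\}$, we get $X_t=A\cup E\cup C$. ∎

### Proof of Lemma 3.1

Let $u$ be the smallest variable outside $z$ in the order $\prec_k$, which is the order of $h$. The example $z+u$ is accessible, and it is positive because $z$ is maximal false. So it contains some $y\in P$. Since $h(z)=0$, we have $u\in y$.

Both $y-u$ and $\{e:e\prec_k u\}$ are subsets of $z$. Suppose some $e\in z$ lies in neither set. Then $e\notin y$ and $u\prec_k e$, so (1) gives $h(y-u+e)=1$. This is impossible, because $y-u+e\subseteq z$.

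It follows that $|Q|\le n|P|+1$, and so $|P\cup Q|\le N$. ∎

### Proof of Lemma 3.2

We first recall why $P\cup Q$ is a teaching set [1]. Every accessible positive example contains a member of $P$. Every accessible negative example is contained in a maximal false instance of $h$, and that instance is accessible because $D$ is closed upward. So any monotone function agreeing with $h$ on $P\cup Q$ agrees with it on $D$.

By definition, an essential example belongs to every teaching set. We show that the essential examples form a teaching set themselves.

Let $h'$ be a MLTF that differs from $h$ on $D$. For each example $x$, let $H_x$ be the hyperplane $\{(w,\theta):\sum_{i\in x}w_i=\theta\}$. These hyperplanes are pairwise distinct. Every MLTF has a nonempty open set of representations that have positive weights and lie on no $H_x$. To find one, lower the threshold slightly and then raise all weights by a much smaller amount.

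Choose such representations of $h$ and $h'$ in general position, so that the segment between them crosses the hyperplanes one at a time. Every point of the segment represents a MLTF. Starting from $h$, let $H_x$ be the first hyperplane crossed with $x\in D$. Just after this crossing, the function differs from $h$ on $D$ only at $x$. So $x$ is essential. The segment crosses $H_x$ only once, so $h'(x)\ne h(x)$.

Thus the essential examples form a teaching set that is contained in all others, and in particular in $P\cup Q$.

Every essential example passes the stated test. Conversely, if $x\in P\cup Q$ passes it, then $(P\cup Q)\setminus\{x\}$ is not a teaching set. That set must then omit an essential example, which can only be $x$. ∎

### Proof of Theorem 3.3

*Correctness.* Each gap found in Step 2 adds a new member of $P$ to $L$. By Theorem 2.4, a gap is found whenever $L\ne P$. So Step 2 is executed $|P|+1$ times, and the loop ends with $L=P$. Lemmas 3.1 and 3.2 show that Steps 4 and 5 produce the minimum teaching set.

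*Steps 4 and 5.* Step 4 tests at most $N$ sets, each with polynomially many function evaluations. Each of the at most $N$ tests in Step 5 is a linear program. Flip the label of $x$, and ask for $w\ge0$ and $\theta$ such that the members of $P\cup Q$ labeled 1 have weight at least $\theta$, and those labeled 0 have weight at most $\theta-1$. By scaling, this program is solvable exactly when the required MLTF exists. Both steps take time $(N\ell)^{O(1)}$.

*Step 2.* We have $M\le N^2$ and $N\ge 2$, so $\kappa$ and $K$ are $O(\log N)$. Algorithm 1 generates at most

$$(n+1)\left(1+N^2\binom{k+\kappa}{\kappa}\right)$$

sets. Algorithm 2 is run on $2^K\binom{2k+K}{K}$ words. A run takes at most $2k+K+1$ search steps on integer weights of $O(K+1)$ bits. So generating or testing any one set takes time $(N\ell)^{O(1)}$. Since $2^K=N^{O(1)}$, the total running time is at most

$$(N\ell)^{O(1)}\binom{k+\kappa}{\kappa}\binom{2k+K}{K}.\tag{5}$$

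For $0<\rho\le1$, the binomial theorem gives $\binom{a+b}{b}\rho^b\le(1+\rho)^{a+b}$, and hence

$$\binom{a+b}{b}\le(1+\rho)^a(2/\rho)^b.$$

Take $\rho=\varepsilon/5$. Then $(1+\rho)^{3k}\le\exp(3\varepsilon k/5)\le2^{\varepsilon k}\le2\cdot2^{\varepsilon m}$. The product of the binomial coefficients in (5) is therefore at most

$$2\cdot2^{\varepsilon m}(10/\varepsilon)^{\kappa+K}=2^{\varepsilon m}N^{O(\log(2/\varepsilon))}.$$

All implied constants are absolute, which proves the general bound. The two special cases follow by taking $\varepsilon=1$ and $\varepsilon=\min\{1,(\log N)/m\}$. ∎

### Proof of Theorem 3.4

Let $\mathrm{Tr}(\mathcal H)$ denote the set of minimal transversals of a hypergraph $\mathcal H$. We use the following result of [7], in the form reported in [4, Section 1.2].

> From a 3SAT formula on $\nu$ variables one can construct hypergraphs $\mathcal H$ and $\mathcal L\subseteq\mathrm{Tr}(\mathcal H)$, in time and size $2^{O(\nu^{2/3}(\log\nu)^{1/3})}$, such that the formula is satisfiable if and only if $\mathcal L\ne\mathrm{Tr}(\mathcal H)$.

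Let $T=2^{\Theta(\nu^{2/3}(\log\nu)^{1/3})}$ bound this time and size. Take $h\equiv1$, and for each edge of $\mathcal H$ take the disjunction of its variables as an access function. Then $D$ is the set of transversals, $P=\mathrm{Tr}(\mathcal H)$ and $Q=\emptyset$.

For $y\in P$, the disjunction of the variables outside $y$ is a MLTF that is false on $y$ and true on every other transversal. So every member of $P$ is essential, and the minimum teaching set is $\mathrm{Tr}(\mathcal H)$.

Suppose an algorithm as in the statement exists. If the formula is unsatisfiable, then $P=\mathcal L$, so $N\ell\le T^{O(1)}$ and $m\le T$. The algorithm then halts within time

$$T^{o(\sqrt{\log T/\log\log T})}=2^{o(\nu)}.$$

Fix any $\gamma>0$. Run the algorithm for $2^{\gamma\nu}$ steps, and answer "unsatisfiable" exactly when it halts with output $\mathcal L$. This answer is correct for all sufficiently large $\nu$. So 3SAT can be decided in time $2^{\gamma\nu+o(\nu)}$ for every $\gamma>0$, contradicting ETH. ∎
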